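\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\C}{\bm{C}}
\newcommand{\D}{\bm{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{How to Freeze Your HiPPO: Time Variation and Selection\\ Save at Most a Constant Factor of States on Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state matrix of S4 was designed for a time-varying system and then used in a time-invariant one. Gu et al.\ explained this substitution for one matrix, and later models such as Mamba returned to matrices that change at every step. We determine, up to an absolute constant, how much linear memory this freedom is worth. Take any convolution kernel and any state space model (SSM) with $N$ states whose matrices depend arbitrarily on time and on the current input. We prove that on i.i.d.\ inputs, some time-invariant orthogonal SSM with $O(N)$ states has long-run mean-square error that is \emph{no larger}. The constant does not depend on the kernel, the accuracy or the number of channels. Because no accuracy is given up, the theorem remains informative when the state is far smaller than the context. If a factor in the error is allowed, a single time-invariant model with $n\ge N$ states serves all kernels at once, with the optimal factor $(n+1)/(n+1-N)$. The main new tool is a Bernstein-type inequality for time-varying systems. For inputs generated by a filter with $m$ states, time variation can be removed using $O(N+m)$ states, and the term $m$ is necessary.
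\end{abstract}

\section{Introduction}

Deep state space models have moved back and forth between changing and fixed dynamics. The original HiPPO-LegS memory \cite{hippo} has matrices $(\frac1t\A,\frac1t\B)$. S4 \cite{s4} deleted the factor $\frac1t$, which turned the layer into a convolution, and it worked very well. Gu, Johnson, Timalsina, Rudra and R\'e \cite{httyh} gave the deletion a meaning: the two systems differ by a warping of time, so the frozen one is again an orthogonal projection of the past. Selective models \cite{mamba,mamba2,gla} then let the matrices depend on the current input.

The explanation in \cite{httyh} says what the frozen model computes. It leaves open whether freezing \emph{loses} anything. A model with changing matrices can sample and hold, work in blocks, run several clocks, or rotate its states among several jobs. None of this is available to a time-invariant model. Could these abilities represent a long-range dependency with far fewer states? The known limits on linear recurrent memory in \cite{curse,fob} concern fixed matrices and do not exclude this. The usual symmetry argument does not exclude it either. Averaging a linear model over time shifts makes it time-invariant without increasing its error, but the average can need infinitely many states.

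We answer the question for all convolution tasks. These include delays and online reconstruction against any time-invariant measure.
\begin{itemize}
\item \textbf{Freezing needs no loss of accuracy.} On i.i.d.\ inputs, every time-varying or selective SSM with $N$ states is matched by a time-invariant orthogonal SSM with at most $\kappa N$ states, for an absolute constant $\kappa$. The frozen matrices can be drawn from a distribution that does not depend on the task, in which case the guarantee holds in expectation (Theorem~\ref{thm:main}).
\item \textbf{One frozen model serves all tasks.} With $2N-1$ states it at most doubles the error on every kernel. We find the exact tradeoff for each size (Theorem~\ref{thm:uniform}).
\item \textbf{A changing state is worth a bounded number of fixed modes.} The variance explained by $N$ selective states is at most $O(N)$ times that explained by the best single damped oscillation (Theorem~\ref{thm:bernstein}). This extends an inequality of Pekarskii for rational functions \cite{pek84} to time-varying systems with any number of channels.
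\end{itemize}
We also treat continuous time, finite sequences and correlated inputs, and we give examples that mark the limits of the results. The theorems concern one layer and linear targets. They are consistent with the benefits of selection on nonlinear tasks \cite{mamba,cirone}.

\section{Background}

\subsection{State Space Models: Fixed, Time-Varying and Selective}

Unless stated otherwise, the inputs $u_1,u_2,\dots\in\R^d$ are i.i.d.\ with mean zero and identity covariance, and $u_t=0$ for $t\le0$. Their law is otherwise arbitrary. For matrices and operators, $\|\cdot\|$ is the Frobenius (Hilbert--Schmidt) norm and $\|\cdot\|_{\rm op}$ is the operator norm.

\begin{definition}
A \textbf{selective SSM} of size $N\ge1$ is a recurrence in $\R^N$ together with a readout,
\begin{equation}\label{eq:ssm}
x_t=\A_t(u_t)\,x_{t-1}+b_t(u_t),\qquad \hat y_t=\C_t(u_t)\,x_{t-1}+c_t(u_t),\qquad x_0=0 .
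\end{equation}
The coefficients are arbitrary measurable functions with finite second moments. The SSM is \textbf{time-varying} if $\A_t,\C_t$ do not depend on $u_t$ and $b_t,c_t$ are linear. It is \textbf{time-invariant} if, in addition, no coefficient depends on $t$.
\end{definition}

No stability, diagonal structure or bound on precision is assumed. The size counts all real state variables across all channels. The recurrences of Mamba and of gated linear attention have the form \eqref{eq:ssm}. So does a discretization of any time-warped HiPPO system of \cite{httyh}.

\paragraph{Convolution tasks.}
A task asks for the output
\[
y_t=\D u_t+\sum_{k\ge0}K_k\,u_{t-1-k},\qquad K_k\in\R^{p\times d},\qquad \|K\|^2:=\sum_k\|K_k\|^2<\infty .
\]
Every model can copy the direct term $\D u_t$, so we identify the task with its \textbf{kernel} $K$. We allow $p=\infty$. For example, the outputs $(\sqrt{\omega_k}\,u_{t-1-k})_{k\ge0}$ give online reconstruction against a finite measure $\omega$. The long-run errors of a model are
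\[
\err=\liminf_{L\to\infty}\frac1L\sum_{t=1}^L\E\|y_t-\hat y_t\|^2,\qquad
\overline\err=\limsup_{L\to\infty}\frac1L\sum_{t=1}^L\E\|y_t-\hat y_t\|^2 .
\]
For the time-invariant recurrence $x_t=\A x_{t-1}+\B u_t$ with its best fixed readout, both are equal to
\[
\err_{\A,\B}(K)=\inf_{\C}\sum_{k\ge0}\|K_k-\C\A^k\B\|^2 .
\]

\subsection{Orthogonal SSMs and Chains of Subspaces}

The next definition is the discrete-time form of the one in \cite{httyh}, for the uniform measure on the past.

\begin{definition}
A pair $(\A,\B)$ is a \textbf{time-invariant orthogonal SSM (TOSSM)} if its basis kernels are orthonormal: $\sum_{k\ge0}\A^k\B\B^\top(\A^\top)^k=I$.
\end{definition}

It is convenient to describe a memory by the span of its basis kernels. Let $\cH=\ell^2(\{0,1,\dots\};\R^d)$. Let $S(f_0,f_1,\dots)=(0,f_0,f_1,\dots)$ be the shift and $T=S^*$ the backward shift. We regard a kernel as the operator $f\mapsto\sum_kK_kf_k$ on $\cH$, and we write $P_U$ for the orthogonal projection onto $U$.

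\begin{definition}
An \textbf{invariant subspace} is a finite-dimensional $U\subset\cH$ with $TU\subset U$. A \textbf{chain} of size $N$ is a sequence of subspaces $V_t\subset\cH$ such that
\[
V_0=\{0\},\qquad \dim V_t\le N,\qquad TV_t\subset V_{t-1}\quad(t\ge1).
\]
We write $\Pi_t=P_{V_t}$.
\end{definition}

The last condition says that whatever is known about older inputs must have been known one step earlier.

\begin{proposition}\label{prop:invariant}
Every invariant subspace $U$ is spanned by the basis kernels of a TOSSM of size $\dim U$. This TOSSM is stable, and $\err_{\A,\B}(K)=\|K(I-P_U)\|^2$ for all $K$.
\end{proposition}

\begin{proposition}\label{prop:chain}
Every selective recurrence of size $N$ determines a chain of size $N$ such that, for every kernel and every readout,
\[
\E\|y_{t+1}-\hat y_{t+1}\|^2\ \ge\ \|K(I-\Pi_t)\|^2-\sum_{k\ge t}\|K_k\|^2 .
\]
\end{proposition}

The problem is therefore to replace a chain by one invariant subspace.

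\section{Freezing General State Space Models}

Section~\ref{sec:main} states the main theorem. Sections~\ref{sec:uniform} and~\ref{sec:bernstein} give its two ingredients, and Section~\ref{sec:other} carries it to other settings. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Freezing Without Loss of Accuracy}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa$ with the following properties. Fix a selective recurrence of size $N$.
\begin{enumerate}
\item[(a)] For every kernel $K$ and every readout, there is a TOSSM $(\A,\B)$ of size at most $\kappa N$ with
\[
\err_{\A,\B}(K)\le\err .
\]
\item[(b)] There is a probability distribution on TOSSMs of size at most $\kappa N$ such that $\E\,\err_{\A,\B}(K)\le\overline\err$ for every kernel $K$ and every readout.
\end{enumerate}
\end{theorem}

The proof gives $\kappa=1.1\cdot10^7$. We have not optimized this value. The point is that it does not depend on $K$, $N$, $d$, $p$ or the input law.

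Let $e_{\rm sel}(N)$ and $e_{\rm inv}(N)$ be the infimal errors of selective and time-invariant SSMs of size $N$ on a given task. Part (a) says that
\begin{equation}\label{eq:sandwich}
e_{\rm inv}(\kappa N)\ \le\ e_{\rm sel}(N)\ \le\ e_{\rm inv}(N).
\end{equation}
Part (b) is a statement about initialization. One can sample $(\A,\B)$ before seeing the task, keep it fixed, and fit only $\C$.

\subsection{One Frozen Model for All Tasks}\label{sec:uniform}

A HiPPO matrix is deterministic and is chosen before the task is known. Under both of these restrictions there is a loss, which we determine exactly.

\begin{theorem}\label{thm:uniform}
For every selective recurrence of size $N$ and every $n\ge N$, there is a TOSSM of size at most $n$ such that, for every kernel and every readout,
\[
\err_{\A,\B}(K)\ \le\ \frac{n+1}{n+1-N}\ \overline\err .
\]
The factor is the smallest possible for each pair $n\ge N$.
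\end{theorem}

To prove this we average the error projections $I-\Pi_t$ over time. Any limit $Q$ of these averages satisfies
\begin{equation}\label{eq:cone}
0\preceq Q\preceq I,\qquad SQS^*\preceq Q,\qquad \tr(I-Q)\le N .
\end{equation}
A fixed point argument from the theory of Hankel operators \cite{aak,tv} then extracts an invariant subspace from $Q$.

Theorem~\ref{thm:uniform} is effective when the error is small. It says little when the context is much longer than the state. For example, $N$ sample-and-hold registers recall an input at lag $L\ge N$ with error $1-N/(L+1)$. The resulting bound improves on the trivial error $1$ only when $n>L$. In fact the conditions \eqref{eq:cone} are too weak to imply Theorem~\ref{thm:main} (Proposition~\ref{prop:gap}). A second ingredient is needed.

\subsection{A Bernstein Inequality for Time-Varying Memory}\label{sec:bernstein}

Write $K(a)=\sum_kK_ka^k$ for complex $|a|<1$, and define
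\[
\gamma(K)=\max_{|a|<1}\ (1-|a|^2)\,\|K(a)\|_{\rm op}^2 .
\]
This is the largest variance explained by one complex mode $(a^kb)_{k\ge0}$ with $b\in\mathbb C^d$. The maximum exists because square summability makes the expression tend to zero as $|a|\to1$.

\begin{theorem}\label{thm:bernstein}
Let $\beta=3\cdot10^4$. For every chain, every kernel and every $L\ge1$,
\[
\sum_{t=1}^L\|K\Pi_t\|^2\ \le\ \beta\,\gamma(K)\sum_{t=1}^L\dim V_t .
\]
In particular, every selective SSM of size $N$ has $\err\ge\|K\|^2-\beta N\gamma(K)$.
\end{theorem}

Estimating each dyadic range of lags separately would lose a factor equal to the number of timescales in $K$. The theorem says that a state cannot be used at many timescales at once, however the matrices are scheduled. Its proof treats the memory as a queue. Each input direction arrives at some time and is later forgotten, and the total waiting time is $\sum_t\dim V_t$.

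\paragraph{Combining the ingredients.}
We start from the TOSSM of Theorem~\ref{thm:uniform} with $n=2N-1$ and add modes greedily. By Theorem~\ref{thm:uniform}, the changing model cannot reproduce the variance explained by the added modes, and pays at least half of it. By Theorem~\ref{thm:bernstein}, it can gain at most $\beta N$ times the value of the next mode from what is still unexplained. After $O(N)$ steps the first effect outweighs the second.

\subsection{Other Settings}\label{sec:other}

The first corollary applies to models such as the original HiPPO-LegS, which are run on a sequence of finite length.

\begin{corollary}[Finite sequences]\label{cor:finite}
Suppose that $K_k=0$ for $k\ge L$, and that a selective SSM of size $N$ has mean-square error $\varepsilon$ on average over $L<t\le2L$. Then some TOSSM of size at most $2\kappa N$, with a fixed readout, has mean-square error at most $\varepsilon$ at every time.
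\end{corollary}

The second is in the continuous-time setting of \cite{httyh}. Let $w$ be a standard Brownian motion in $\R^d$, and let $y(t)=\int_0^tK(t-s)\,dw(s)$ with $K\in L^2(\R_+;\R^{p\times d})$ and $p<\infty$.

\begin{corollary}[Continuous time]\label{cor:cont}
Let $dx=\A(t)x\,dt+\B(t)\,dw$, $\hat y=\C(t)x$, $x(0)=0$, have size $N$ and locally bounded measurable coefficients. There are constant matrices $(\A,\B,\C)$ of state size at most $\kappa N$ with
\[
\int_0^\infty\|K(t)-\C e^{t\A}\B\|^2\,dt\ \le\ \liminf_{L\to\infty}\frac1L\int_0^L\E\|y(t)-\hat y(t)\|^2\,dt .
\]
The rows of $e^{t\A}\B$ can be taken orthonormal on $[0,\infty)$, so that $\A+\A^\top+\B\B^\top=0$.
\end{corollary}

For $d=1$ this $\A$ is skew-symmetric plus rank one, which is a structure supported by the S4 algorithm.

Finally, call $u$ an \textbf{$m$-state input} if it is the output of a stable time-invariant SSM of size $m$, driven by i.i.d.\ noise as above, that has an invertible direct term and a stable inverse.

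\begin{corollary}[Correlated inputs]\label{cor:arma}
On an $m$-state input and any convolution task, every time-varying SSM of size $N$ is matched in long-run error by a time-invariant SSM of size at most $\kappa(N+m)+m$.
\end{corollary}

\subsection{Discussion}

Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering\small
\caption{Replacing a model of size $N$ by a time-invariant one.}\label{tab:summary}
\begin{tabular}{@{}lllll@{}}
\toprule
Original model & Input & Choice of $(\A,\B)$ & Size & Error factor\\
\midrule
Selective & i.i.d. & Per task & $\kappa N$ & $1$\\
Selective & i.i.d. & Random, for all tasks & $\kappa N$ & $1$ in expectation\\
Selective & i.i.d. & Fixed, for all tasks & $n\ge N$ & $\frac{n+1}{n+1-N}$ (optimal)\\
Time-varying & Continuous white noise & Per task & $\kappa N$ & $1$\\
Time-varying & $m$-state & Per task & $O(N+m)$ & $1$\\
\bottomrule
\end{tabular}
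\end{table}

\paragraph{Approximation theory.}
The quantity $e_{\rm inv}(N)$ is the squared error of best rational approximation in the Hardy space $H^2$. By \eqref{eq:sandwich}, every lower bound for that classical problem, such as those in \cite{bcq,fob}, holds for selective layers after $N$ is replaced by $\kappa N$. Direct and inverse theorems on polynomial rates \cite{pek85} transfer as well.

\paragraph{What remains open.}
We do not know the best $\kappa$. We also do not know whether $e_{\rm inv}(N)=O(e_{\rm sel}(N))$ at equal size; the proof of Theorem~\ref{thm:uniform} gives the factor $N+1$. Selective models on correlated inputs are not covered.

\section{Examples}

Three constructions show where the statements and the method stop.

\subsection{Sample and Hold}

Let $d=1$ and $n\ge N$. For $1\le i\le N$, register $i$ loads $u_t$ when $t\equiv i\pmod{n+1}$ and otherwise keeps its value. This is a diagonal SSM whose step sizes switch between $0$ and $\infty$.

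\begin{proposition}\label{prop:hold}
For every time-invariant $(\A,\B)$ of size at most $n$, there is a kernel with $\err_{\A,\B}(K)=1$ on which these registers have long-run error $1-\frac N{n+1}$. Also, the kernel $(0,1,0,\dots)$ has $e_{\rm sel}(1)\le\frac12$ and $e_{\rm inv}(1)=\frac34$.
\end{proposition}

This gives the optimality in Theorem~\ref{thm:uniform}. It also shows that Theorem~\ref{thm:main} fails with $\kappa=1$.

\subsection{A Kernel with Many Timescales}

\begin{proposition}\label{prop:gap}
For every $J\ge24$, there are a scalar kernel $K$ and an operator $Q$ satisfying \eqref{eq:cone} with $N=4$, such that every TOSSM with $\err_{\A,\B}(K)\le\tr(KQK^*)$ has size $\Omega(J)$.
\end{proposition}

The lossless theorem therefore depends on information that averaging discards. The proof of Theorem~\ref{thm:bernstein} uses the fact that each $\Pi_t$ is a projection.

\subsection{Oversampled Inputs}

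\begin{proposition}\label{prop:oversampled}
For every $m$ divisible by $8$ and every $\eta>0$, there are a scalar $m$-state input of stationary variance one and a task with the following property. A time-varying SSM of size $2$ has long-run error at most $\eta$, while every time-invariant SSM of size at most $m/8$ has error at least $1/64$.
\end{proposition}

So the term $m$ in Corollary~\ref{cor:arma} is necessary. When the input changes very slowly, one accumulator has time to compute a complicated filter before the result goes out of date.

\section{Summary: How to Freeze Your HiPPO}

\begin{itemize}
\item For convolution tasks on i.i.d.\ inputs, time variation and selection together save at most a constant factor of states, at every level of accuracy.
\item The frozen model can always be taken orthogonal. The class introduced in \cite{httyh} to explain one matrix thus matches the linear memory of every layer of the form \eqref{eq:ssm}, up to that factor.
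\item To freeze a model, average its error projections, round the average to an invariant subspace, and add $O(N)$ modes greedily.
\item An unbounded saving in long-run error comparisons must come from outside this setting, for example from nonlinear targets, nonlinear readouts or strongly correlated inputs.
\end{itemize}

\appendix

\section{Related Work}

\paragraph{HiPPO and selective SSMs.}
Orthogonal SSMs, and the time warp between the two versions of LegS, are due to \cite{httyh}. That work derives a recurrence from a chosen basis. Here the recurrence is arbitrary and we compare achievable errors. The frozen model is in general not obtained from the original one by a time warp. Cirone et al.\ \cite{cirone} study the nonlinear functionals that selection makes available.

\paragraph{Limits of recurrent memory.}
The trace bound in \eqref{eq:cone} is a form of Jaeger's bound on memory capacity \cite{jaeger,ggo}. Fran\c{c}ois, Orvieto and Bach \cite{fob} show that a time-invariant model with $N$ modes explains at most a fraction $N/(L+1)$ of a delay by $L$, and they match this up to a constant. For that kernel $\gamma(K)\le1/(L+1)$. Theorem~\ref{thm:bernstein} thus extends their bound, up to a constant, to all kernels and all selective layers.

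\paragraph{Time-varying systems.}
Describing a time-varying system by subspaces is standard \cite{dv}. Its input-output matrices are the semiseparable matrices used in \cite{mamba2}. In control theory, averaging over shifts shows in several settings that time-varying compensators do not improve performance when their order is unrestricted; see for example \cite{sd}. We know of no earlier mean-square comparison that keeps both the error and, up to a constant, the order.

\paragraph{Rational approximation.}
Lemma~\ref{lem:round} is a form of the Adamyan--Arov--Krein theorem \cite{aak}. Its proof follows the fixed point method of Fan \cite{fan} and of Treil and Volberg \cite{tv}, and we include it for completeness. For a fixed subspace and scalar kernels, Theorem~\ref{thm:bernstein} is dual to Pekarskii's inequality $\|r\|_{B^{1/2}_{1,1}}=O(\sqrt N)\|r\|_{H^2}$ for rational functions of degree $N$ \cite{pek84}. A chain has no poles or transfer function, and our proof is different. The greedy step in Lemma~\ref{lem:extend} is that of adaptive Fourier decomposition \cite{qw}. Identity \eqref{eq:little} is Little's law \cite{little}.

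\section{Proof Details}\label{app:proofs}

\subsection{Proofs from Background}

\begin{proof}[Proof of Proposition~\ref{prop:invariant}]
Take an orthonormal basis of $U$, and let $\Phi_k$ be the matrix whose rows are the $k$th terms of the basis vectors. Invariance gives a matrix $\A$ with $\Phi_{k+1}=\A\Phi_k$ for all $k$. So $\Phi_k=\A^k\B$ with $\B=\Phi_0$, and orthonormality says that $(\A,\B)$ is a TOSSM. It is stable because $\A^j(\A^\top)^j=\sum_{k\ge j}\Phi_k\Phi_k^\top\to0$. The best readout projects each row of $K$ onto $U$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
By independence, all $x_t$ and $\hat y_t$ are square integrable. Put $Y_{t,r}=\E[x_tu_r^\top]$ for $1\le r\le t$, and let $\bar\A_t=\E\A_t(u_t)$ and $\bar\C_t=\E\C_t(u_t)$. Each input is centered and independent of the past, so
\[
Y_{t,r}=\bar\A_tY_{t-1,r}\quad(r<t),\qquad \E[\hat y_{t+1}u_r^\top]=\bar\C_{t+1}Y_{t,r}\quad(r\le t).
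\]
Let $V_t$ be the span of the $N$ rows of $(Y_{t,t},Y_{t,t-1},\dots,Y_{t,1},0,\dots)$. The first identity gives $TV_t\subset V_{t-1}$. The coordinates of $u_1,\dots,u_t$ are orthonormal random variables, so Bessel's inequality gives
\[
\E\|y_{t+1}-\hat y_{t+1}\|^2\ge\sum_{k<t}\|K_k-\bar\C_{t+1}Y_{t,t-k}\|^2 .
\]
After adding $\sum_{k\ge t}\|K_k\|^2$, the right side is the squared distance from $K$ to a kernel whose rows lie in $V_t$. That is at least $\|K(I-\Pi_t)\|^2$.
\end{proof}

\subsection{Averaging and Rounding}\label{app:average}

Fix a chain of size $N$. Every sequence of horizons $L\to\infty$ has a subsequence along which
\begin{equation}\label{eq:limit}
\frac1L\sum_{t=1}^L(I-\Pi_t)\longrightarrow Q
\end{equation}
in the weak operator topology. The limit satisfies \eqref{eq:cone}. Indeed, $T$ is a contraction that maps $V_t$ into $V_{t-1}$, so
\[
\|(I-\Pi_{t-1})Tf\|^2\le\|(I-\Pi_t)f\|^2 .
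\]
Averaging gives $SQS^*\preceq Q$. The trace bound follows from $\tr\Pi_t\le N$ and Fatou's lemma.

Put $q(K)=\tr(KQK^*)$. By dominated convergence over the rows of $K$, this is the limit of $\frac1L\sum_{t\le L}\|K(I-\Pi_t)\|^2$ along the subsequence. For the chain of Proposition~\ref{prop:chain} we obtain
\begin{equation}\label{eq:qerr}
q(K)\le\overline\err\quad\text{for every kernel and readout.}
\end{equation}
For one given kernel and readout, we may start from horizons that realize the lower limit. Then $q(K)\le\err$.

\begin{lemma}\label{lem:round}
Let $Q$ satisfy \eqref{eq:cone}, let $n\ge N$, and put $\theta=1-\frac N{n+1}$. There is an invariant subspace $W$ with $\dim W\le n$ and $\theta(I-P_W)\preceq Q$.
\end{lemma}

\begin{proof}
Let $G=Q-\theta I$. Split $\cH=\cH_+\oplus\cH_-$ into the spectral subspaces of $G$ for $[0,\infty)$ and $(-\infty,0)$. The operator $I-Q$ has at most $n$ eigenvalues greater than $N/(n+1)$, so $\dim\cH_-\le n$.

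Since $\|Q^{1/2}Tf\|\le\|Q^{1/2}f\|$ for all $f$, there is a contraction $Z$ with $Q^{1/2}T=Z^*Q^{1/2}$. Equivalently, $SQ^{1/2}=Q^{1/2}Z$. As $S$ is an isometry,
\begin{equation}\label{eq:expansive}
\langle GZg,Zg\rangle=\|Q^{1/2}g\|^2-\theta\|Zg\|^2\ge\langle Gg,g\rangle .
\end{equation}

Call a subspace nonnegative if $\langle Gg,g\rangle\ge0$ on it. Let $\mathcal X$ be the set of bounded operators $X:\cH_+\to\cH_-$ whose graph is nonnegative, that is,
\[
\|(-G)^{1/2}Xg\|\le\|G^{1/2}g\|\qquad(g\in\cH_+).
\]
This set is nonempty and convex. It is compact in the weak operator topology, since it is closed and $-G$ is invertible on $\cH_-$.

Every nonnegative subspace lies in the graph of a member of $\mathcal X$. To see this, write its elements as $g_++g_-$. The rule $G^{1/2}g_+\mapsto(-G)^{1/2}g_-$ is a well-defined contraction. Extend it to a contraction $\Omega:\cH_+\to\cH_-$ and take $(-G)^{-1/2}\Omega G^{1/2}$.

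By \eqref{eq:expansive}, for each $X\in\mathcal X$ there is therefore an $X'\in\mathcal X$ whose graph contains the image under $Z$ of the graph of $X$. In block notation this condition reads
\[
X'(Z_{++}+Z_{+-}X)=Z_{-+}+Z_{--}X .
\]
It is affine in $X'$. It is also closed in $(X,X')$, because $\mathcal X$ is bounded and weak convergence of operators into the finite-dimensional space $\cH_-$ is pointwise norm convergence. The Kakutani--Fan--Glicksberg theorem \cite{glicksberg} states that a set-valued self-map of a nonempty compact convex set in a locally convex Hausdorff space has a fixed point if it has a closed graph and nonempty convex values. So we can take $X'=X$.

The graph $\mathcal L$ of this $X$ is closed, has codimension at most $n$, and satisfies $Z\mathcal L\subset\mathcal L$. On it we have $\|Q^{1/2}g\|^2\ge\theta\|g\|^2$. Hence $\mathcal M=Q^{1/2}\mathcal L$ is closed, and $S\mathcal M\subset\mathcal M$. The operator $Q^{1/2}$ is a compact perturbation of $I$, so it has Fredholm index zero. It is injective on $\mathcal L$, so $\mathcal M$ and $\mathcal L$ have the same codimension. Thus $W=\mathcal M^\perp$ is an invariant subspace of dimension at most $n$. Finally, for $v=Q^{1/2}g\in\mathcal M$ with $g\in\mathcal L$,
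\[
\langle f,v\rangle^2\le\langle Qf,f\rangle\,\|g\|^2\le\theta^{-1}\langle Qf,f\rangle\,\|v\|^2 .
\]
Taking the supremum over unit vectors $v\in\mathcal M$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Combine Lemma~\ref{lem:round}, inequality \eqref{eq:qerr} and Proposition~\ref{prop:invariant}. Optimality is Proposition~\ref{prop:hold}.
\end{proof}

\subsection{The Bernstein Inequality}

The kernel enters only through the following estimate.

\begin{lemma}\label{lem:section}
If a sequence $v$ is supported in an interval $\mathcal I$ of at most $\ell$ integers, then
\[
\sum_{t\in\mathcal I}\Big\|\sum_{r\le t}K_{t-r}v_r\Big\|^2\le e\,\ell\,\gamma(K)\,\|v\|^2 .
\]
\end{lemma}

\begin{proof}
We may take $\mathcal I=\{0,\dots,\ell-1\}$. For $\ell=1$, use $a=0$ in the definition of $\gamma$. Otherwise let $\rho^2=1-1/\ell$. Parseval's identity on the circle $|a|=\rho$ gives
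\[
\sum_{t\ge0}\rho^{2t}\Big\|\sum_{r\le t}K_{t-r}v_r\Big\|^2\le\frac{\gamma(K)}{1-\rho^2}\sum_r\rho^{2r}\|v_r\|^2\le\ell\,\gamma(K)\|v\|^2 .
\]
On $\mathcal I$ we have $\rho^{2t}\ge(1-1/\ell)^{\ell-1}\ge1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bernstein}]
Write $\gamma=\gamma(K)$ and $M=\sum_{t=1}^L\dim V_t$.

\emph{Step 1: arrival and forgetting.}
Since $T^tV_t=\{0\}$, the space $V_t$ is supported on lags $k<t$. Relabel lag $k$ at time $t$ by its arrival time $r=t-k$. Then $V_1,\dots,V_L$ become subspaces of the single space $(\R^d)^L$. We keep the notation $V_t,\Pi_t$, and we set $V_t=\{0\}$ for $t\le0$ and for $t>L$. The quantity to bound is $\sum_{t=1}^L\|\mathcal K_t\Pi_t\|^2$, where $\mathcal K_tv=\sum_{r\le t}K_{t-r}v_r$.

Let $E_t$ project onto the coordinates $r\le t$. The chain condition becomes $E_sV_t\subset V_s$ for $s\le t$. Since $\Pi_s=\Pi_sE_s$, this gives
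\begin{equation}\label{eq:reproduce}
E_s\Pi_t=\Pi_s\Pi_t\qquad(s\le t).
\end{equation}
The operator $F_t=E_t-\Pi_t$ projects onto the directions forgotten by time $t$. These projections increase with $t$: if $z$ is in the range of $F_s$ and $v\in V_t$ with $t\ge s$, then $\langle z,v\rangle=\langle z,E_sv\rangle=0$. Also $F_t=0$ for $t\le0$, $F_t=I$ for $t>L$, and $\Pi_t=(I-F_t)E_t$.

Define a finite measure on pairs of integers by
\[
\mu(r,s)=\|(F_s-F_{s-1})(E_r-E_{r-1})\|^2 .
\]
It records how much of the input arriving at time $r$ is forgotten at time $s$. It vanishes for $s<r$, because $F_s\preceq E_s$. By orthogonality of the increments,
\[
\|(F_{s_2}-F_{s_1})(E_{r_2}-E_{r_1})\|^2=\mu\{r_1<r\le r_2,\ s_1<s\le s_2\}.
\]
In particular $\dim V_t=\|\Pi_t\|^2=\mu\{r\le t<s\}$. Summing over $t$ gives
\begin{equation}\label{eq:little}
\sum_{r,s}(s-r)\,\mu(r,s)=M .
\end{equation}
Put $\bar\mu(x)=\mu\{s-r\ge x\}$. Summing a geometric series for each pair $(r,s)$, we obtain
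\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}2^j\,\bar\mu(\alpha2^j)\le\frac{2M}{\alpha}\qquad(\alpha>0).
\end{equation}

\emph{Step 2: decomposition by age.}
For $1\le t\le L$ and $j\ge0$, put
\[
\tau_j=2^j\big(\lfloor t/2^j\rfloor-1\big),\qquad \Lambda_j=E_{\tau_j}-E_{\tau_{j+1}} .
\]
Then $2^j\le t-\tau_j<2^{j+1}$ and $\tau_j-\tau_{j+1}\in\{2^j,2^{j+1}\}$. The value of $\tau_j$ determines $\tau_i$ for all $i\ge j$.

By \eqref{eq:reproduce}, $\Lambda_{j+1}\Pi_t=\Lambda_{j+1}E_{\tau_j}\Pi_t=\Lambda_{j+1}\Pi_{\tau_j}\Pi_t$. Also $\Pi_{\tau_j}=\sum_{k\ge0}\Pi_{\tau_j}\Lambda_{j+k}$. Hence
\begin{equation}\label{eq:decomp}
\Pi_t=(E_t-E_{\tau_1})\Pi_t+\sum_{k\ge0}\sum_{j\ge0}Z_{j,k}(\tau_j)\,\Pi_t,
\qquad Z_{j,k}(\tau_j)=\Lambda_{j+1}\Pi_{\tau_j}\Lambda_{j+k}.
\end{equation}
Only finitely many terms are nonzero. The key point is that $Z_{j,k}$ depends on $t$ only through $\tau_j$. Below, sums over $\tau$ run over the values taken by $\tau_j$, which are multiples of $2^j$.

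For fixed $t$ and $k$, the projections $\Lambda_{j+k}$ have mutually orthogonal ranges. Therefore
\[
\Big\|\sum_j\mathcal K_tZ_{j,k}(\tau_j)\Pi_t\Big\|^2\le\Big\|\sum_j\mathcal K_tZ_{j,k}(\tau_j)\Big\|^2=\sum_j\|\mathcal K_tZ_{j,k}(\tau_j)\|^2 .
\]
Write $\ell=2^j$. The times $t$ with $\tau_j=\tau$ lie in $[\tau+\ell,\tau+2\ell)$. The columns of $Z_{j,k}(\tau)$ are supported in $(\tau_{j+2},\tau_{j+1}]\subset(\tau-6\ell,\tau-\ell]$. Both sets fit in one interval of $8\ell$ integers. Applying Lemma~\ref{lem:section} to each column gives
\begin{equation}\label{eq:sigma}
\sum_{t=1}^L\Big\|\sum_j\mathcal K_tZ_{j,k}(\tau_j)\Pi_t\Big\|^2\le8e\gamma\,\sigma_k,
\qquad \sigma_k:=\sum_{j\ge0}2^j\sum_\tau\|Z_{j,k}(\tau)\|^2 .
\end{equation}

\emph{Step 3: distant ages barely interact.}
We claim that
\begin{equation}\label{eq:decay}
\sigma_k\le28\cdot2^{-\lfloor k/2\rfloor}M .
\end{equation}
Since $E_\tau\Lambda_{j+k}=\Lambda_{j+k}$, we have $Z_{j,k}(\tau)=\Lambda_{j+1}(I-F_\tau)\Lambda_{j+k}$. For $k=0$, dropping the last factor gives
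\[
\|Z_{j,0}(\tau)\|^2\le\mu\{\tau-6\ell<r\le\tau-\ell,\ s>\tau\}.
\]
A pair $(r,s)$ is counted for at most five multiples $\tau$ of $\ell$, and only if $s-r\ge\ell$. So $\sigma_0\le10M$ by \eqref{eq:dyadic}.

For $k\ge1$, let $\nu=2^{\lceil k/2\rceil}$ and split
\[
I-F_\tau=(F_{\tau+\nu\ell}-F_\tau)+(I-F_{\tau+\nu\ell}).
\]
In the first resulting term of $Z_{j,k}(\tau)$ drop the factor $\Lambda_{j+1}$, and in the second drop $\Lambda_{j+k}$. Since $\tau_{j+k}\le\tau-2^{k-1}\ell$, we get
\begin{align*}
\|Z_{j,k}(\tau)\|^2\le{}&2\mu\{r\le\tau-2^{k-1}\ell,\ \tau<s\le\tau+\nu\ell\}\\
&+2\mu\{\tau-6\ell<r\le\tau-\ell,\ s>\tau+\nu\ell\}.
\end{align*}
The first set describes old inputs that are about to be forgotten. A pair belongs to it for at most $\nu$ values of $\tau$, and only if $s-r\ge2^{k-1}\ell$. The second describes recent inputs that will be kept for long. A pair belongs to it for at most five values of $\tau$, and only if $s-r\ge\nu\ell$. By \eqref{eq:dyadic},
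\[
\sigma_k\le2\sum_j2^j\big(\nu\,\bar\mu(2^{k-1}2^j)+5\,\bar\mu(\nu2^j)\big)\le\Big(\frac{8\nu}{2^k}+\frac{20}\nu\Big)M,
\]
which proves \eqref{eq:decay}.

\emph{Step 4: summation.}
We have $t-\tau_1\le3$, so Lemma~\ref{lem:section} gives $\|\mathcal K_t(E_t-E_{\tau_1})\Pi_t\|^2\le3e\gamma\dim V_t$. Apply the triangle inequality to \eqref{eq:decomp}, and use \eqref{eq:sigma}, \eqref{eq:decay} and $\sum_{k\ge0}2^{-\lfloor k/2\rfloor/2}=4+2\sqrt2$:
\[
\Big(\sum_{t=1}^L\|\mathcal K_t\Pi_t\|^2\Big)^{1/2}\le\sqrt{e\gamma M}\,\Big(\sqrt3+\sqrt{8\cdot28}\,(4+2\sqrt2)\Big)\le104\sqrt{e\gamma M}.
\]
Finally, $104^2e<3\cdot10^4$. The statement about selective SSMs follows from Proposition~\ref{prop:chain}.
\end{proof}

\subsection{The Main Theorem}

We need Theorem~\ref{thm:bernstein} relative to a model that is already in place. The bound must not grow with the size of that model.

\begin{lemma}\label{lem:extend}
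For every kernel $K$ and invariant subspace $U$, there is a number $\gamma_U\ge0$ with the following properties. For $U=\{0\}$ one can take $\gamma_U=\gamma(K)$.
\begin{enumerate}
\item[(i)] Some invariant $U'\supset U$ has $\dim U'\le\dim U+2$ and $\|K(P_{U'}-P_U)\|^2\ge\gamma_U$.
\item[(ii)] Every chain of size $N$ satisfies $\frac1L\sum_{t=1}^L\|K(P_{U+V_t}-P_U)\|^2\le\beta N\gamma_U$ for all $L$.
\item[(iii)] Every invariant $U'\supset U$ satisfies $\|K(P_{U'}-P_U)\|^2\le\beta\,(\dim U'-\dim U)\,\gamma_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $\mathcal M=U^\perp$ satisfies $S\mathcal M\subset\mathcal M$ and $\bigcap_kS^k\mathcal M=\{0\}$. It therefore has the Wold decomposition $\mathcal M=\bigoplus_{k\ge0}S^k\mathcal W$, where $\mathcal W=\mathcal M\ominus S\mathcal M$ is finite-dimensional. The map $\Theta g=\sum_kS^kg_k$ is an isometry from $\ell^2(\{0,1,\dots\};\mathcal W)$ onto $\mathcal M$. Using the same letters for the shifts on both spaces, we have $S\Theta=\Theta S$ and hence $\Theta^*T=T\Theta^*$.

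Thus $\Theta^*$ maps chains to chains and invariant subspaces to invariant subspaces. For any finite-dimensional $V\subset\cH$ we have $U+V=U\oplus\Theta\Theta^*V$, so
\begin{equation}\label{eq:quotient}
\|K(P_{U+V}-P_U)\|=\|K\Theta\,P_{\Theta^*V}\| .
\end{equation}
Set $\gamma_U=\gamma(K\Theta)$. Then (ii) is Theorem~\ref{thm:bernstein} for the kernel $K\Theta$ and the chain $\Theta^*V_t$.

For (iii), let $V'_t$ consist of the elements of $\Theta^*U'$ truncated to lags $k<t$. This is a chain of size $\dim U'-\dim U$, and $P_{V'_t}\to P_{\Theta^*U'}$ in norm. Apply Theorem~\ref{thm:bernstein} to $K\Theta$, let $L\to\infty$, and use \eqref{eq:quotient}.

For (i), choose $a$ and a complex unit vector $b$ attaining $\gamma(K\Theta)$. The sequence $g=\sqrt{1-|a|^2}\,(a^kb)_{k\ge0}$ has norm one and satisfies $Tg=ag$ and $\|K\Theta g\|^2=\gamma_U$. Its real and imaginary parts span an invariant subspace $Y$ with $\dim Y\le2$ and $\|K\Theta P_Y\|^2\ge\gamma_U$. The space $U'=U\oplus\Theta Y=\{f:\Theta^*f\in Y\}$ is invariant and has the required properties.
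\end{proof}

\begin{lemma}\label{lem:lossless}
Let $Q$ be a limit \eqref{eq:limit} for a chain of size $N$. For every kernel $K$, there is an invariant subspace $U$ with
\[
\dim U\le(2+352\beta)N\qquad\text{and}\qquad\|K(I-P_U)\|^2\le q(K).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:round} with $n=2N-1$ gives an invariant subspace $W$ with $\dim W<2N$ and $I-P_W\preceq2Q$. For an invariant $U\supset W$, put $\Gamma(U)=\|K(P_U-P_W)\|^2$. Let $R=8\beta N$, which is an integer.

\emph{A stopping rule.} We first show that
\begin{equation}\label{eq:stop}
\Gamma(U)\ge R\,\gamma_U\quad\Longrightarrow\quad\|K(I-P_U)\|^2\le q(K).
\end{equation}
Write $K(I-\Pi_t)=K(I-P_U)+H_t$, where $H_t=KP_U-K\Pi_t$. Let $\delta_L\ge0$ be defined by $\delta_L^2=\frac1L\sum_{t=1}^L\|H_t\|^2$. The rows of $H_t$ lie in $U+V_t$, so
\[
|\langle K(I-P_U),H_t\rangle|\le\|K(P_{U+V_t}-P_U)\|\,\|H_t\| .
\]
Expand the square, average over $t$, and use Cauchy--Schwarz with Lemma~\ref{lem:extend}(ii):
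\begin{equation}\label{eq:expand}
\frac1L\sum_{t=1}^L\|K(I-\Pi_t)\|^2\ge\|K(I-P_U)\|^2+\delta_L\Big(\delta_L-2\sqrt{\beta N\gamma_U}\Big).
\end{equation}
On the other hand, $H_t(I-\Pi_t)=KP_U(I-\Pi_t)$. Along the subsequence that defines $Q$, it follows that
\[
\liminf\delta_L^2\ge q(KP_U)\ge\tfrac12\|KP_U(I-P_W)\|^2=\tfrac12\Gamma(U)\ge4\beta N\gamma_U .
\]
So the last term of \eqref{eq:expand} has a nonnegative lower limit. This proves \eqref{eq:stop}.

\emph{The rule is met within $22R$ steps.} Put $U_0=W$, and obtain $U_{i+1}$ from $U_i$ by Lemma~\ref{lem:extend}(i). With $\Gamma_i=\Gamma(U_i)$ and $\gamma_i=\gamma_{U_i}$, we have $\Gamma_0=0$ and $\Gamma_{i+1}\ge\Gamma_i+\gamma_i$.

Suppose that $\Gamma_i<R\gamma_i$ for all $i<22R$. Then $\Gamma_1>0$, and $\Gamma_{i+1}\ge(1+1/R)\Gamma_i$ for these $i$. Since $(1+1/R)^R\ge2$,
\[
\Gamma_{22R}\ge2^{21}\,\Gamma_R>0 .
\]
However, $\sum_{i<R}\gamma_i\le\Gamma_R$, so some $i<R$ has $\gamma_i\le\Gamma_R/R$. Lemma~\ref{lem:extend}(iii), applied to $U_i\subset U_{22R}$, gives
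\[
\Gamma_{22R}\le\Gamma_i+44R\beta\,\gamma_i\le(1+44\beta)\,\Gamma_R .
\]
This is a contradiction, because $1+44\beta=1{,}320{,}001<2^{21}$. Hence some $U_i$ with $i<22R$ satisfies the hypothesis of \eqref{eq:stop}. Its dimension is at most $2N+44R=(2+352\beta)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=1.1\cdot10^7\ge2+352\beta$, and use the chain of Proposition~\ref{prop:chain}. For (a), choose $Q$ with $q(K)\le\err$ as in Appendix~\ref{app:average}. Then apply Lemma~\ref{lem:lossless} and Proposition~\ref{prop:invariant}.

For (b), fix any limit $Q$. Let $\mathcal P$ be the compact set of pairs $(\A,\B)$ of size $\kappa N$ with $\A\A^\top+\B\B^\top\preceq I$. Each pair defines a contraction $\Phi f=\sum_k\A^k\B f_k$. Its row space $U$ is invariant, and $\Phi^*\Phi\preceq P_U$. Conversely, every invariant $U$ of dimension at most $\kappa N$ has $P_U=\Phi^*\Phi$ for some pair in $\mathcal P$, obtained by padding its TOSSM with zeros. For $f\in\cH$ define
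\[
\psi_f(\A,\B)=\|\Phi f\|^2-\langle(I-Q)f,f\rangle .
\]
This function is continuous on $\mathcal P$. That is clear for finitely supported $f$, and the general case is a uniform limit.

Fix $f_1,\dots,f_r\in\cH$. Given weights $\lambda_i\ge0$, apply Lemma~\ref{lem:lossless} to the kernel with rows $\sqrt{\lambda_i}f_i$. This yields a pair with $\sum_i\lambda_i\psi_{f_i}\ge0$. By the separating hyperplane theorem, the compact convex hull of the range of $(\psi_{f_1},\dots,\psi_{f_r})$ meets the nonnegative orthant. So some probability measure on $\mathcal P$ gives all $r$ functions a nonnegative mean. The probability measures on $\mathcal P$ form a weakly compact set, so a single measure does this for all $f\in\cH$.

Under this measure $\E(I-P_U)\preceq Q$. Replace each pair by a TOSSM for its row space, which can be done measurably by Gram--Schmidt. Then $\E\,\err_{\A,\B}(K)\le q(K)\le\overline\err$ by \eqref{eq:qerr}.
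\end{proof}

\subsection{Other Settings}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Run two copies of the model. Restart each copy every $2L$ steps, with the restarts offset by $L$. Always read from the copy that is in the second half of its run. That copy has seen every input on which the target depends. This gives a selective SSM of size $2N$ with long-run error $\varepsilon$. Apply Theorem~\ref{thm:main}(a). The error of the resulting TOSSM at any finite time is a partial sum of $\sum_k\|K_k-\C\A^k\B\|^2\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
Let $\varepsilon$ be the right side, which we may assume finite, and fix $h>0$. By Fatou's lemma, there is $t_0\in[0,h)$ such that the averages of the errors at the times $t_j=t_0+jh$ have lower limit at most $\varepsilon$. Put $u_j=h^{-1/2}(w(t_j)-w(t_{j-1}))$ and take conditional expectations given all the $u_j$. This does not increase the error. The conditional means of $x(t_j)$ follow a time-varying recurrence of size $N$. The conditional mean of $y(t_j)$ is
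\[
\sum_{k<j}K^h_ku_{j-k},\qquad K^h_k=h^{-1/2}\int_{kh}^{(k+1)h}K(t)\,dt .
\]
Theorem~\ref{thm:main}(a) gives a kernel $g^h_k=\C_h\A_h^k\B_h$ of state size at most $\kappa N$ with $\|K^h-g^h\|^2\le\varepsilon$.

Identify a sequence $(g_k)$ isometrically with the step function $h^{-1/2}g_{\lfloor t/h\rfloor}$. As $h\to0$ we have $K^h\to K$ in $L^2$. Along a subsequence, $g^h$ converges weakly to some $g$ with $\|K-g\|^2\le\varepsilon$. For continuous vector-valued $\phi,\psi$ with compact support in $(0,\infty)$,
\[
h^{3/2}\sum_{i,j\ge0}\phi(ih)^\top g^h_{i+j}\,\psi(jh)\longrightarrow\iint\phi(s)^\top g(s+t)\,\psi(t)\,ds\,dt,
\]
because the Riemann sums for $\phi*\psi^\top$ converge uniformly and have bounded support. The bilinear forms on the left have rank at most $\kappa N$, so the limit does too.

Kronecker's theorem states that a function whose Hankel form has finite rank $n$ equals $\C e^{t\A}\B$ almost everywhere, for a minimal realization of size $n$. Since $g\in L^2$, this realization is stable. A change of basis makes its controllability Gramian equal to $I$. The Lyapunov equation for the Gramian then reads $\A+\A^\top+\B\B^\top=0$.
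\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arma}]
Compose the given model with the filter that generates $u$. The result is a time-varying SSM of size $N+m$ driven by i.i.d.\ noise, and the target is a square-summable convolution of that noise. Theorem~\ref{thm:main}(a) matches it with $\kappa(N+m)$ time-invariant states driven by the noise. The inverse filter recovers the noise from $u$ using $m$ more states.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Proposition~\ref{prop:hold}]
After one period, each lag in $\{0,\dots,n\}$ is held in some register for a fraction $N/(n+1)$ of the time. Reading out the available terms gives error $1-N/(n+1)$ on every unit kernel supported on these lags. Such kernels span a space of dimension $n+1$. The square-summable scalar kernels $(\C\A^k\B)_k$ form a space of dimension at most $n$. So one of the unit kernels is orthogonal to all of them, and it has $\err_{\A,\B}(K)=1$.

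For the last statement, the case $n=N=1$ gives error $\frac12$. One fixed real mode explains at most $\max_{|a|<1}(1-a^2)a^2=\frac14$, and this is attained.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Identify scalar sequences with power series, and put
\[
K(z)=\sum_{j=1}^J2^{j/2}z^{2^j},\qquad v(z)=J^{-1/2}\sum_{j=1}^J2^{-j/2}z^{2^j+1}.
\]
Splitting the first sum at $2^j\approx(1-|z|)^{-1}$ shows that $\gamma(K)=O(1)$ uniformly in $J$. For $J\ge24$ we have $|v|\le\frac12$ on the closed disc, and $\sum_kkv_k^2\le2$.

Let $g=e^\varphi$ be the outer function with real coefficients such that $|g|^2=1-|v|^2$ on the circle. In the disc, $|g'|\le|\varphi'|=|\nabla\re\varphi|$. The harmonic function $\re\varphi$ has the same boundary values as $\frac12\log(1-|v|^2)$, whose gradient has length at most $|v'|$. Dirichlet's principle gives
\[
\sum_kkg_k^2=\frac1\pi\int_{|z|<1}|g'|^2\le\frac1\pi\int_{|z|<1}|v'|^2=\sum_kkv_k^2\le2 .
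\]
Define $Q=\sum_{i\ge0}S^i(vv^*+gg^*)T^i$, so that $Q\succeq SQS^*\succeq0$. The identity $|v|^2+|g|^2=1$ on the circle is equivalent to
\[
I-Q=\sum_{i\ge1}T^i(vv^*+gg^*)S^i .
\]
Hence $Q\preceq I$ and $\tr(I-Q)=\sum_kk(v_k^2+g_k^2)\le4$. The term $i=1$ gives $\|K\|^2-\tr(KQK^*)\ge\langle K,Tv\rangle^2=J$. By Lemma~\ref{lem:extend}(iii) with $U=\{0\}$, a TOSSM that explains this much variance has size at least $J/(\beta\gamma(K))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oversampled}]
Let $J=m/2$. Choose a real polynomial $\phi$ of degree less than $J$ with $\phi(j^2)=(-1)^j$ for $1\le j\le J$. With $z$ denoting the unit delay, the task is the filter
\[
G(z)=\phi\big(-(1-z)^2/\delta^2\big).
\]
It has at most $m$ taps, whatever the value of $\delta>0$. As $\delta\to0$, we have $G(e^{\pm i\delta j})\to(-1)^j$. Let $\mu_0$ be the uniform probability measure on the $m$ frequencies $\pm\delta j$.

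One time-varying state accumulates the exact value of $y_t$ once in each block of $m$ steps. A second state holds the last completed value, which is used as the output. For an input with spectral measure $\mu$, the long-run error is at most
\[
\max_{1\le h\le m}\int|G(e^{i\xi})|^2\,|1-e^{ih\xi}|^2\,d\mu(\xi).
\]
For $\mu=\mu_0$ this tends to zero with $\delta$. Fix $\delta<\pi/J$ so small that it is below $\eta/2$, and that $(-1)^j\re G(e^{i\xi})\ge\frac12$ on some disjoint intervals $I_j\subset(0,\pi)$ around the points $\delta j$.

Now let $\mu$ be the convolution of $\mu_0$ with the Poisson kernel of radius $\rho<1$. Its density is even, positive and rational. By the Fej\'er--Riesz theorem it is the spectrum of an $m$-state input. For $\rho$ close to $1$, the error bound above is at most $\eta$, and $\mu(I_j)\ge1/(4J)$ for all $j$.

A time-invariant SSM of size $n$ with finite error has a stable rational transfer function $\hat G$ of degree at most $n$. Its error is $\int|G-\hat G|^2d\mu$. The function $\re\hat G(e^{i\xi})$ is a polynomial of degree at most $n$ in $\cos\xi$, divided by a positive function. So it changes sign at most $n$ times on $(0,\pi)$. For at least $J/2-n$ of the pairs $(I_1,I_2),(I_3,I_4),\dots$, it does not change sign on the interval spanned by the pair. On one interval of each such pair we then have $|G-\hat G|\ge\frac12$ throughout. For $n\le m/8=J/4$, the error is therefore at least $\frac J4\cdot\frac14\cdot\frac1{4J}=\frac1{64}$.
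\end{proof}

\end{document}
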